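# ALMOST EVERYWHERE CONVERGENCE OF LOCAL LEARNING ESTIMATES: SOFT VERSUS HARD VICINITIES

Claude

*Autonomous unpublished manuscript*

We ask whether local risk regularization recovers the regression function at the point of interest, for an arbitrary input distribution on a compact subset of $\mathbb R^d$. The vicinity has width $\beta$, the regularization parameter is $\beta^q$ with $q>d$, and the Mercer kernel is sufficiently smooth and positive on the diagonal. For Gaussian and for compactly supported Lipschitz vicinity functions, we prove a maximal inequality whose constant is independent of the distribution. For bounded outputs it gives almost sure convergence at almost every point, uniformly over widths that tend to zero and satisfy $m\beta^q\ge\log^3m$, where $m$ is the sample size. When $d\ge2$, neither the soft vicinity nor the regularizer can be dropped. With the hard threshold and a Gaussian or polynomial kernel, the estimate can diverge almost everywhere on noiseless binary data. So can unregularized local linear regression with a soft vicinity and polynomially decaying widths.

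*Keywords*: Local risk regularization; integral operator; universal pointwise consistency; maximal inequality; vicinity function.

AMS Subject Classification: 62G08, 68T05, 42B25

## 1. Introduction

A learning algorithm is often needed at a single input, and then only the error at that input matters. Local risk minimization, due to Bottou and Vapnik,$^{2}$ fits a separate model around each point of interest $x_0$. The examples are weighted by a vicinity function of width $\beta$. Li, Chen and Tang$^{11}$ added a reproducing kernel Hilbert space penalty and called the result local risk regularization (LRR). They bounded its sample error, and left open the approximation error and the effect of shrinking $\beta$. Their experiments favored the Gaussian "soft threshold" over the "hard threshold", but their bound treats the two alike.

The basic question is whether the prediction at $x_0$ converges to the regression function at $x_0$. For constant local models, that is, for the Nadaraya–Watson estimate, the answer is classical. Devroye$^{5}$ proved convergence at almost every point for every input distribution. Greblicki, Krzyżak and Pawlak$^{7}$ extended this to weights with unbounded support. Both thresholds work, and the proofs use the fact that the prediction is a positive average.

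With a richer model the prediction is a signed combination of outputs. Its coefficients can be arbitrarily large when the inputs cluster or lie near a curve. Pointwise results therefore usually assume a regular design (see Ref. 6). The distribution-free consistency theorems that we know for such models concern integrated errors. They cover trimmed local linear weights,$^{17}$ local polynomials with bounded coefficients$^{10}$ and localized kernel methods$^{9}$ (see also Refs. 8 and 12).

In this paper we prove the following statements, with regularization parameter $\lambda=\beta^q$ in the first two.

1. Let the vicinity function be Gaussian, or Lipschitz with compact support. Let the kernel be positive on the diagonal and have smoothness $r$, with $d<q<2r$. For every distribution with inputs in a compact subset of $\mathbb R^d$ and bounded outputs, LRR converges almost surely at almost every point. The width may depend on the data and on $x_0$, provided it tends to zero uniformly and $m\beta^q\ge\log^3m$ (Theorems 4.1 and 4.2).
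2. Let $d\ge2$, $q>2$, and let the kernel be Gaussian or polynomial of degree at least one. With the hard threshold, every deterministic sequence of widths tending to zero leads to divergence almost everywhere for some distribution (Theorem 5.1).
3. Let $d\ge2$ and $\beta=m^{-\alpha}$. Without the regularizer, local linear regression can diverge almost everywhere even with a soft vicinity (Theorem 5.2).

So the two thresholds, which are interchangeable for local averages, behave differently for local least squares. The first statement includes ridge local polynomial regression of any degree, with no trimming and no lower bound on the local design matrix.

The positive result builds on the matrix Carleson embedding theorem of Culiuc and Treil,$^{4}$ which gives a maximal inequality for finite-dimensional least squares fits on dyadic cubes (Ref. 15, Theorem 2.5). Our Proposition 3.2 adapts their Bellman function with a parameter, an idea that goes back to Ref. 14. The main new step is the passage to vicinities centered at $x_0$, which are not nested as $x_0$ varies. The second statement shows that this passage can fail. Another failure of a matrix-weighted maximal inequality appears in Ref. 13.

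Section 2 defines the algorithm and estimates its local integral operators. Section 3 compares LRR with a family of multiresolution estimates. The convergence theorems are proved in Sec. 4 and the counterexamples are built in Sec. 5. Section 6 lists what remains open.

## 2. The Algorithm and Its Local Integral Operators

Let $X\subset\mathbb R^d$ be compact. Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\mu$ on $X$ and regression function $f_\rho$. The norm of $L^2_\mu$ is $\|\cdot\|_\rho$. The sample $\mathbf z$ consists of the first $m$ terms of an independent sequence $(x_i,y_i)$ with law $\rho$.

Let $K$ be a Mercer kernel on $X$ with $0<K(x,x)\le\kappa^2$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space, $K_x=K(x,\cdot)$, and $(K_x\otimes K_x)g=g(x)K_x$. We say that $K$ has *smoothness* $r$ if there are constants $D$ and $C_K$, and subspaces $\mathcal T_u\subset\mathcal H_K$ of dimension at most $D$, such that

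$$\operatorname{dist}(K_x,\mathcal T_u)\le C_K|x-u|^r,\qquad x,u\in X. \tag{2.1}$$

By Taylor's theorem, (2.1) holds if $K$ is the restriction of a kernel on a ball whose space embeds in the Hölder space $C^r$. Thus Gaussian and polynomial kernels have every smoothness. The kernel of the Sobolev space $H^s(\mathbb R^d)$ has every smoothness $r<s-d/2$. A kernel of finite rank has every smoothness, since we may take $\mathcal T_u=\mathcal H_K$.

A vicinity function has the form $k(x,x_0;\beta)=\varphi((x-x_0)/\beta)$, where $0\le\varphi\le1$ and $\varphi(0)=1$. We call it *soft* if $\varphi(x)=e^{-|x|^2}$ or if $\varphi$ is Lipschitz with compact support. The *hard threshold* is the indicator of $\{|x|<1/2\}$. For a soft $\varphi$ there are $C,r_0>0$ with

$$\varphi(x)\le Ce^{-|x|^2}\ \text{ for all }x,\qquad \varphi(x)\ge\tfrac12\ \text{ for }|x|\le r_0. \tag{2.2}$$

Put $\mathcal K(x_0,\beta)=\int k(x,x_0;\beta)\,d\mu(x)$.

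**Learning Scheme.** The prediction at $x_0$ is $f_{z,x_0}(x_0)$, where

$$f_{z,x_0}=\arg\min_{f\in\mathcal H_K}\left\{\frac1m\sum_{i=1}^m k(x_i,x_0;\beta)(y_i-f(x_i))^2+\lambda\|f\|_K^2\right\}. \tag{2.3}$$

The scheme of Ref. 11 is the case $\lambda=\mathcal K(x_0,\beta)$. That value is too large for consistency: for $K\equiv1$, the population solution is half the local mean of $f_\rho$. Until the end of Sec. 4 we make the following assumption.

**Assumption A.** The vicinity function is soft, $K$ has smoothness $r$, and $\lambda=\beta^q$ with $0<\beta\le1$ and $d<q<2r$.

Constants $C,c>0$ may depend on $d,\varphi,K,r,q$, but not on $\mu$. Define the local integral operator and the population prediction by

$$\hat L_Kf=\int k(x,x_0;\beta)f(x)K_x\,d\mu(x),\qquad T_\beta f(x_0)=\big(S^{-1}\hat L_Kf\big)(x_0),$$

where $f\in L^2_\mu$ and $S=\hat L_K+\lambda I$ acts on $\mathcal H_K$. Set

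$$\ell(x_0,\beta)=\langle K_{x_0},S^{-1}K_{x_0}\rangle_K\le\kappa^2/\lambda .$$

For a positive invertible operator $G$ we write $\|g\|_G^2=\langle g,Gg\rangle_K$. We shall use the identity

$$\langle b,G^{-1}b\rangle_K=\max_{g\in\mathcal H_K}\{2\langle b,g\rangle_K-\|g\|_G^2\}, \tag{2.4}$$

where the maximum is attained at $G^{-1}b$. Since $2fg-g^2\le f^2$, it gives

$$\|S^{-1/2}\hat L_Kf\|_K^2\le\int k(x,x_0;\beta)f(x)^2\,d\mu(x). \tag{2.5}$$

For $n\ge0$ put

$$h_n=2^{-n},\qquad w_n(x,u)=e^{-|x-u|^2/(4h_n^2)},\qquad \ell_n(x)=\sup_{h_{n+1}<\beta\le h_n}\ell(x,\beta).$$

**Lemma 2.1.** *Let $u\in\mathbb R^d$ and $0\le w\le Cw_n(\cdot,u)$. The eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $V=\int w(x)K_x\otimes K_x\,d\mu(x)$ satisfy*

$$\sum_{i>D}\sigma_i\le Ch_n^{2r},\qquad \operatorname{tr}\big(V(V+h_n^qI)^{-1}\big)\le C.$$

**Proof.** Let $u^*$ be a point of $X$ nearest to $u$, so that $|x-u^*|\le2|x-u|$ on $X$. Let $\Pi$ be the orthogonal projection onto $\mathcal T_{u^*}$. Since $\operatorname{tr}(\Pi V)\le\sigma_1+\dots+\sigma_D$,

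$$\sum_{i>D}\sigma_i\le\int w(x)\|(I-\Pi)K_x\|_K^2\,d\mu\le C\sup_x w_n(x,u)|x-u|^{2r}\le Ch_n^{2r}.$$

The trace is therefore at most $D+Ch_n^{2r-q}$. □

**Proposition 2.1.** *For all $n$ and $u$,*

$$\int\ell_n(x)w_n(x,u)\,d\mu(x)\le C. \tag{2.6}$$

*Moreover, for $\mu$-almost every $x_0$,*

$$\big(\beta^d+\mathcal K(x_0,\beta)\big)\,\ell(x_0,\beta)=o\big(\log^2(1/\beta)\big)\quad\text{as }\beta\to0. \tag{2.7}$$

**Proof.** Partition $\mathbb R^d$ into cubes $Q$ of diameter $r_0h_{n+1}$, and let $V_Q=\int_QK_x\otimes K_x\,d\mu$. For $x_0\in Q$ and $h_{n+1}<\beta\le h_n$, (2.2) gives $S\ge c(V_Q+h_n^qI)$. By Lemma 2.1,

$$\int_Q\ell_n\,d\mu\le C\operatorname{tr}\big(V_Q(V_Q+h_n^qI)^{-1}\big)\le C.$$

As $\sum_Q\sup_Qw_n(\cdot,u)\le C$, this proves (2.6).

Now let $F_n(x)=\ell_n(x)\int w_n(x,u)\,(du+d\mu(u))$, with the factors $\ell_n$ and $w_n$ as above. The part coming from $d\mu(u)$ has $\mu$-integral at most $C$ by (2.6). The part coming from $du$ equals $Ch_n^d\ell_n(x)$. Its $\mu$-integral is also bounded independently of $n$, because only $O(h_n^{-d})$ of the cubes meet $X$. Hence $\sum_{n\ge1} n^{-2}F_n<\infty$ almost everywhere. For $h_{n+1}<\beta\le h_n$ the left side of (2.7) is at most $CF_n(x_0)$, and (2.7) follows. □

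These estimates control one scale at a time. To handle a general regression function, we must control all scales together.

## 3. The Relationship between LRR and Multiresolution Estimates

A *multiresolution system* is a family of nonnegative kernels $p_n$ and $\pi_{n,j}$ on $\mathbb R^d\times\mathbb R^d$, for $n\ge0$ and $j\ge1$. Each kernel has Lebesgue integral one in either variable, and

$$p_n(x,u)=\int\pi_{n,j}(u,v)\,p_{n+j}(x,v)\,dv,\qquad p_n(x,u)\le Ch_n^{-d}w_n(x,u). \tag{3.1}$$

The next proposition writes a soft vicinity as a positive mixture of finer ones, with decaying coefficients. It is the step of the maximal inequality that is unavailable for the hard threshold.

**Proposition 3.1.** *There are finitely many multiresolution systems and a constant $C_0$ with the following property. Given $x_0$ and $h_{n+1}<\beta\le h_n$, one can choose one of the systems, a set $U\subset\mathbb R^d$ and functions $a_j\ge0$ such that*

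$$h_n^{-d}k(x,x_0;\beta)=\sum_{j\ge1}\int a_j(v)\,p_{n+j}(x,v)\,dv, \tag{3.2}$$

$$a_j(v)\le C_02^{-j}\pi_{n,j}(u,v)\ \text{ for }u\in U,\qquad \int_Up_n(x_0,u)\,du\ge C_0^{-1}. \tag{3.3}$$

**Proof.** Write $h=h_n$. For the Gaussian vicinity, let $\gamma_t(x)=(\pi t)^{-d/2}e^{-|x|^2/t}$ and take

$$p_n(x,u)=\gamma_{4h_n^2}(x-u),\qquad \pi_{n,j}(u,v)=\gamma_{4h_n^2-4h_{n+j}^2}(u-v).$$

Since $\gamma_s*\gamma_t=\gamma_{s+t}$, we have (3.1), and (3.2) holds with the single term

$$a_3(v)=(\pi\beta^2/h^2)^{d/2}\,\gamma_{\beta^2-h^2/16}(x_0-v)\le Ch^{-d}e^{-|x_0-v|^2/h^2}.$$

Let $U=\{u:|u-x_0|\le h\}$. For $u\in U$,

$$\pi_{n,3}(u,v)\ge ch^{-d}e^{-|u-v|^2/(2h^2)}\ge ch^{-d}e^{-1-|x_0-v|^2/h^2}.$$

This gives (3.3).

Next let $\varphi$ be Lipschitz and supported in $\{|x|\le R\}$. We use the standard one-third trick. For $t\in\{0,1/3\}^d$, the cubes

$$7Rh_n\big([0,1)^d+i+(-1)^nt\big),\qquad i\in\mathbb Z^d,$$

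form nested partitions as $n$ increases. Define $p_n(x,u)=|Q|^{-1}$ if $x$ and $u$ lie in the same cube $Q$ of level $n$, and zero otherwise. With $\pi_{n,j}=p_n$, this is a multiresolution system.

In each coordinate, the endpoints of the two grids are at least $7Rh/3>2Rh$ apart. So for some $t$, the ball of radius $Rh$ about $x_0$ lies in one cube $U$ of level $n$. Let $k_0=0$. For $j\ge1$, let $k_j$ equal the infimum of $k(\cdot,x_0;\beta)$ on each cube of level $n+j$. Then $k_j$ increases to $k$, and $0\le k_j-k_{j-1}\le C2^{-j}\mathbf 1_U$. The functions $a_j=h^{-d}(k_j-k_{j-1})$ satisfy (3.2) and (3.3). □

Fix one of these systems and $f\in L^2_\mu$. Put $c_n=2^{-q}h_n^{q-d}/C_0$ and

$$W_n(u)=\int p_n(x,u)K_x\otimes K_x\,d\mu(x),\qquad G_n(u)=W_n(u)+c_nI,$$

$$b_n(u)=\int p_n(x,u)f(x)K_x\,d\mu(x),\qquad f_{n,u}=G_n(u)^{-1}b_n(u).$$

We call the functions $f_{n,u}$ the *multiresolution estimates*. By (3.1), $W_n$ and $b_n$ are the $\pi_{n,j}$-averages of $W_{n+j}$ and $b_{n+j}$. Let $\psi_n(u)=\langle b_n(u),f_{n,u}\rangle_K$. As in (2.5),

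$$0\le\psi_n(u)\le\int p_n(x,u)f(x)^2\,d\mu(x),\qquad\text{so}\qquad \int\psi_n(u)\,du\le\|f\|_\rho^2. \tag{3.4}$$

**Proposition 3.2.** *The multiresolution estimates satisfy*

$$\int\sup_{n\ge0}\left(\int p_n(x,u)f_{n,u}(x)^2\,du\right)d\mu(x)\le C\|f\|_\rho^2.$$

**Proof.** We adapt the argument of Ref. 4 to regularized fits in an infinite-dimensional space. By monotone convergence we may restrict $n$ to a finite range. Let $\tau(x)$ be the first index attaining the maximum. Define $A_n(u)$ and $B_n(u)$ like $W_n(u)$, but integrating over $\{\tau=n\}$ and $\{\tau\ge n\}$, respectively. We must bound $\sum_n\int\|A_n(u)^{1/2}f_{n,u}\|_K^2\,du$.

For $t>0$ put

$$f^t_{n,u}=(G_n(u)+tB_n(u))^{-1}b_n(u),\qquad \psi_n^t(u)=\langle b_n(u),f_{n,u}^t\rangle_K .$$

Then $0\le\psi_n^t\le\psi_n$. Since $c_n\ge c_{n+1}$,

$$G_n(u)+tB_n(u)-tA_n(u)\ge\int\pi_{n,1}(u,v)\big(G_{n+1}(v)+tB_{n+1}(v)\big)\,dv.$$

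Use $f_{n,u}^t$ as a trial function in formula (2.4) for $\psi^t_{n+1}(v)$, and average over $v$. This gives

$$\psi_n^t(u)+t\|A_n(u)^{1/2}f_{n,u}^t\|_K^2\le\int\pi_{n,1}(u,v)\psi_{n+1}^t(v)\,dv.$$

Integrating in $u$, summing in $n$ and using (3.4), we obtain

$$\sum_n\int\|A_n(u)^{1/2}f_{n,u}^t\|_K^2\,du\le t^{-1}\|f\|_\rho^2. \tag{3.5}$$

It remains to pass to $t=0$. Fix $n$ and $u$ and omit them from the operators. The operator $Z=G^{-1/2}BG^{-1/2}$ satisfies $0\le Z\le W(W+c_nI)^{-1}\le I$. Let $Z'$ retain only the $D$ largest eigenvalues of $Z$. Lemma 2.1, applied to $h_n^dW$, gives

$$\|Z-Z'\|\le Ch_n^{2r-d}/c_n\le Ch_n^{2r-q}.$$

Consider

$$Y(t)=A^{1/2}G^{-1/2}(I+tZ')^{-1}G^{-1/2}b .$$

The function $\det(I+tZ')\,Y(t)$ is a vector polynomial of degree at most $D$, so its difference of order $D+1$ vanishes. Also $1\le\det(I+tZ')\le(1+t)^D$. Hence

$$\|A^{1/2}f_{n,u}\|_K^2=\|Y(0)\|_K^2\le C\sum_{t=1}^{D+1}\|Y(t)\|_K^2.$$

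Since $\|A^{1/2}G^{-1/2}\|\le1$, the resolvent identity gives

$$\|Y(t)-A^{1/2}f_{n,u}^t\|_K\le t\|Z-Z'\|\,\psi_n(u)^{1/2}.$$

Therefore

$$\|A^{1/2}f_{n,u}\|_K^2\le C\sum_{t=1}^{D+1}\|A^{1/2}f_{n,u}^t\|_K^2+Ch_n^{2(2r-q)}\psi_n(u).$$

The proposition follows from (3.4), (3.5) and $q<2r$. □

We now show that LRR differs from the multiresolution estimates by errors that are square summable over all scales.

**Proposition 3.3.** *For each system there are functions $E_n\ge0$ with $\sum_n\int E_n(u)\,du\le2\|f\|_\rho^2$ and the following property. If $h_{n+1}<\beta\le h_n$, and the system and $U$ are those assigned to $(x_0,\beta)$ by Proposition 3.1, then*

$$|T_\beta f(x_0)-f_{n,u}(x_0)|^2\le Ch_n^d\,\ell_n(x_0)\,E_n(u),\qquad u\in U.$$

**Proof.** Define

$$E_{n,j}(u)=\int\pi_{n,j}(u,v)\|f_{n+j,v}-f_{n,u}\|^2_{G_{n+j}(v)}\,dv+(c_n-c_{n+j})\|f_{n,u}\|_K^2.$$

Expanding the square and using the averaging property of $W_n$ and $b_n$, we find

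$$E_{n,j}(u)=\int\pi_{n,j}(u,v)\psi_{n+j}(v)\,dv-\psi_n(u).$$

By (3.4) and telescoping, $\sum_n\int E_{n,j}\,du\le j\|f\|_\rho^2$. So $E_n=\sum_{j\ge1}2^{-j}E_{n,j}$ has the required total integral.

Let $G=h_n^{-d}S$ and $b=h_n^{-d}\hat L_Kf$. By (3.2),

$$b=\sum_j\int a_j(v)b_{n+j}(v)\,dv,\qquad G=\sum_j\int a_j(v)G_{n+j}(v)\,dv+c'I,$$

where $c'=h_n^{-d}\beta^q-\sum_jc_{n+j}\int a_j$. By (3.3) we have $\sum_j\int a_j\le C_0$. The choice of $c_n$ and the condition $q>d$ then give

$$0\le c'\le h_n^{q-d}\le C(c_n-c_{n+1}).$$

The difference $\Delta=G^{-1}b-f_{n,u}$ satisfies

$$G\Delta=\sum_j\int a_j(v)\,G_{n+j}(v)(f_{n+j,v}-f_{n,u})\,dv-c'f_{n,u}.$$

Take the inner product with $\Delta$, and apply the Cauchy–Schwarz inequality with the above decomposition of $G$. Together with (3.3), this yields

$$\|\Delta\|_G^2\le\sum_j\int a_j(v)\|f_{n+j,v}-f_{n,u}\|_{G_{n+j}(v)}^2\,dv+c'\|f_{n,u}\|_K^2\le CE_n(u).$$

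Finally, $\Delta(x_0)^2\le\langle K_{x_0},G^{-1}K_{x_0}\rangle_K\|\Delta\|_G^2\le h_n^d\ell_n(x_0)\|\Delta\|_G^2$. □

## 4. Error Analysis

The error at $x_0$ is the sum of the approximation error $T_\beta f_\rho(x_0)-f_\rho(x_0)$ and the sample error $f_{z,x_0}(x_0)-T_\beta f_\rho(x_0)$. The first is handled by a differentiation theorem for local least squares.

**Theorem 4.1.** *Under Assumption A there is a constant $C$ such that, for every probability measure $\mu$ on $X$ and every $f\in L^2_\mu$,*

$$\Big\|\sup_{0<\beta\le1}|T_\beta f|\Big\|_\rho\le C\|f\|_\rho. \tag{4.1}$$

*Moreover, $T_\beta f(x_0)\to f(x_0)$ as $\beta\to0$ for $\mu$-almost every $x_0$.*

**Proof.** The supremum is measurable, since $T_\beta f(x_0)$ is continuous in $\beta$. Average the inequality of Proposition 3.3 over $u\in U$ with weight $p_n(x_0,u)$. By (3.3) and (3.1), $\sup_\beta|T_\beta f(x_0)|^2$ is bounded by the sum, over the finitely many systems, of

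$$C\sup_n\int p_n(x_0,u)f_{n,u}(x_0)^2\,du+C\sum_n\int\ell_n(x_0)w_n(x_0,u)E_n(u)\,du.$$

Integrate with respect to $\mu$. The first term is controlled by Proposition 3.2. By (2.6), the second contributes at most $C\sum_n\int E_n\,du\le C\|f\|_\rho^2$. This proves (4.1).

We next prove convergence on a dense subspace. For $g\in\mathcal H_K$, (2.7) gives, at almost every $x_0$,

$$|T_\beta g(x_0)-g(x_0)|=\lambda|\langle S^{-1}g,K_{x_0}\rangle_K|\le\sqrt{\lambda\,\ell(x_0,\beta)}\,\|g\|_K=o\big(\beta^{(q-d)/2}\log(1/\beta)\big). \tag{4.2}$$

If $f$ vanishes within distance $\delta$ of $x_0$, then (2.2) and (2.5) give

$$|T_\beta f(x_0)|^2\le C\beta^{-q}e^{-\delta^2/\beta^2}\|f\|_\rho^2\to0.$$

Hence $T_\beta(g\mathbf 1_Q)\to g\mathbf 1_Q$ almost everywhere, for every box $Q$ with $\mu(\partial Q)=0$.

These functions span a dense subspace of $L^2_\mu$. Indeed, suppose $f$ is orthogonal to all of them. Then $fg=0$ almost everywhere for each $g$ in a countable dense subset of $\mathcal H_K$. Since $K(x,x)>0$, this forces $f=0$.

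For general $f$ and any $f'$ in this span, (4.1) gives

$$\Big\|\limsup_{\beta\to0}|T_\beta f-f|\Big\|_\rho\le(C+1)\|f-f'\|_\rho .$$

The right side can be made arbitrarily small. □

By (4.2), $q$ determines the order of approximation on $\mathcal H_K$. For Gaussian and polynomial kernels, Theorem 4.1 allows that order to be arbitrarily high.

**Theorem 4.2.** *Let Assumption A hold and let $|y|\le M$ almost surely. Let $\bar\beta_m\in(0,1]$ tend to zero, and put*

$$I_m=\{\beta\in(0,\bar\beta_m]:\ m\beta^q\ge\log^3m\}.$$

*Then for $\mu$-almost every $x_0$, with probability one,*

$$\sup_{\beta\in I_m}|f_{z,x_0}(x_0)-f_\rho(x_0)|\to0,$$

*where a supremum over the empty set is zero.*

**Proof.** We use the following form of Bennett's inequality (Ref. 16, Lemma 2). If $\xi_1,\dots,\xi_m$ are independent copies of a Hilbert space valued variable $\xi$ with $\|\xi\|\le\widetilde M$, then with confidence $1-\delta$,

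$$\Big\|\frac1m\sum_{i=1}^m\xi_i-E\xi\Big\|\le\frac{2\widetilde M\log(2/\delta)}m+\sqrt{\frac{2E\|\xi\|^2\log(2/\delta)}m}. \tag{4.3}$$

Constants may now also depend on $M$. Fix $x_0$ at which (2.7) holds and $T_\beta f_\rho(x_0)\to f_\rho(x_0)$. Fix $\beta\in I_m$ and put

$$\epsilon=\sqrt{\frac{\log m}{m\lambda}}\le\frac1{\log m}.$$

We normalize by $S$, as in Ref. 3. Let $v_x=S^{-1/2}K_x$, and abbreviate $k(x,x_0;\beta)$ to $k(x)$. Then $\|v_x\|_K^2\le\kappa^2/\lambda$, and Lemma 2.1 gives

$$\int k(x)\|v_x\|_K^2\,d\mu=\operatorname{tr}(\hat L_KS^{-1})\le C.$$

Write $L_z=\frac1m\sum_ik(x_i)K_{x_i}\otimes K_{x_i}$ and $b_z=\frac1m\sum_ik(x_i)y_iK_{x_i}$. Apply (4.3) with $\delta=m^{-6}$ to $k(x)\,v_x\otimes v_x$ in the Hilbert–Schmidt norm, and to $k(x)\,y\,v_x$. With confidence $1-2m^{-6}$,

$$\|S^{-1/2}(L_z-\hat L_K)S^{-1/2}\|\le C\epsilon,\qquad \|S^{-1/2}(b_z-\hat L_Kf_\rho)\|_K\le C\epsilon\sqrt\lambda .$$

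For large $m$, the first bound implies $\|S^{1/2}(L_z+\lambda I)^{-1}S^{1/2}\|\le2$.

Let $f_{x_0}=S^{-1}\hat L_Kf_\rho$. Then

$$f_{z,x_0}-f_{x_0}=(L_z+\lambda I)^{-1}\big[(b_z-\hat L_Kf_\rho)-(L_z-\hat L_K)f_{x_0}\big],$$

and $\|S^{1/2}f_{x_0}\|_K^2\le M^2\mathcal K(x_0,\beta)$ by (2.5). Evaluating at $x_0$ and using $\lambda\ell\le\kappa^2$, we get

$$|f_{z,x_0}(x_0)-T_\beta f_\rho(x_0)|\le\frac{C}{\log m}\Big(1+\sqrt{\mathcal K(x_0,\beta)\,\ell(x_0,\beta)}\Big). \tag{4.4}$$

On $I_m$ we have $\beta\ge\lambda\ge1/m$ for $m\ge3$. By (2.7), the right side of (4.4) therefore tends to zero uniformly on $I_m$.

Choose an $m^{-4}$-net of $I_m$ with at most $m^4+1$ points. By the Borel–Cantelli lemma, almost surely (4.4) holds on the whole net for all large $m$. On $I_m$, the maps $\beta\mapsto L_z+\lambda I$ and $\beta\mapsto b_z$ have Lipschitz constants at most $Cm$. Also $\|(L_z+\lambda I)^{-1}\|\le m$ and $\|b_z\|_K\le\kappa M$. So $\beta\mapsto f_{z,x_0}(x_0)$ has Lipschitz constant at most $Cm^3$. Convergence to $f_\rho(x_0)$ on the net thus extends to all of $I_m$. □

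## 5. Counterexamples

In this section $d\ge2$ and $X$ is the closed unit ball. We say that an estimate *diverges almost everywhere on* $\rho$ if both of the following hold.

- The outputs satisfy $y=f_\rho(x)\in\{-1,1\}$ almost surely.
- For $\mu$-almost every $x_0$ there is a deterministic sequence of sample sizes along which $f_\rho(x_0)f_{z,x_0}(x_0)\to-\infty$ almost surely.

Such an estimate also fails to converge in probability, and truncating it does not help, because its sign is wrong. Our measures are supported in a coordinate plane. Predictions there depend only on the restrictions of $K$ and $\varphi$ to that plane, so we take $d=2$.

### 5.1. *A common construction*

Both examples are Cantor measures. For each $s=2^i$ with $i\ge4$, we shall specify a finite alphabet with weights. It contains one *marked* letter of weight $1$, *test* letters $1,\dots,J$ of weight $\varepsilon=s/J$ each, and some other letters. The probability of a letter is its weight times a normalizing constant $\varpi(s)\le1/s$, which depends only on $s$.

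List the values of $s$ in increasing order, repeating each $\lceil1/(s\varpi(s))\rceil$ times, and call the resulting sequence $(s_n)$. Then

$$\sum_n\varpi(s_n)\le\sum_{i\ge4}2^{1-i}=\frac14,\qquad \sum_ns_n\varpi(s_n)=\infty. \tag{5.1}$$

Draw independent letters $\omega_n$ from the corresponding alphabets. Almost surely, finitely many are marked and infinitely many are test letters. Define

$$x=\sum_{n\ge1}\zeta_n(\omega_n),\qquad y=(-1)^{\#\{n:\ \omega_n\text{ is marked}\}},$$

where the injective maps $\zeta_n$ into $\mathbb R^2$ are chosen stage by stage.

Fixing $\omega_1,\dots,\omega_n$ determines a *cell* of level $n$, with center $\sum_{i\le n}\zeta_i(\omega_i)$. Start with $\delta_0=1$. At stage $n$ we choose $\zeta_n$ and then $\delta_n>0$ so that $\max|\zeta_n|+\delta_n\le\delta_{n-1}$, and so that distinct centers of level $n$ are more than $3\delta_n$ apart. We may take $\delta_n$ as small as we wish. Each cell lies within $\delta_n$ of its center, and $x$ determines all the letters. In particular $y=f_\rho(x)$.

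Consider a *parent* cell of level $n-1$, with center $\bar x$. Let $w$ be its mass times $\varpi(s_n)$, so that each child has mass $w$ times the weight of its letter. The mean of $y$ is $-\theta$ on the marked child and $\theta$ on every other child, where

$$\theta=(-1)^{\#\{i<n:\ \omega_i\text{ is marked}\}}\prod_{i>n}\big(1-2\varpi(s_i)\big).$$

By (5.1), $\frac12\le|\theta|\le1$. The joint law of $(\omega_1,\dots,\omega_n,y)$ does not depend on choices made after stage $n$.

**Lemma 5.1.** *Suppose that at each stage $n$ there are sample sizes $m_1,\dots,m_J\ge n$ and numbers $t_j\ge s_n/4$ with the following property. With probability at least $1-2^{-n}$, for every parent, every $j$ and every $x_0$ in its $j$th test child, the estimate based on $m_j$ examples satisfies*

$$|f_{z,x_0}(x_0)-\theta(1-2t_j)|\le1. \tag{5.2}$$

*Then the estimate diverges almost everywhere on $\rho$.*

**Proof.** Almost surely these events hold for all large $n$. Almost every $x_0$ lies in a test child for infinitely many $n$. Once its last marked letter has occurred, $\theta$ has the sign of $f_\rho(x_0)$. Then (5.2) gives $f_\rho(x_0)f_{z,x_0}(x_0)\le3/2-s_n/4$, which tends to $-\infty$. □

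### 5.2. *Behavior of LRR with the hard threshold*

**Theorem 5.1.** *Let $d\ge2$, and let $K(x,x')$ be $e^{-|x-x'|^2/\sigma^2}$ or $(1+x\cdot x')^p$ with an integer $p\ge1$. Let $q>2$ and let $\beta_m$ be any positive sequence tending to zero. Then the scheme* (2.3) *with the hard threshold, $\beta=\beta_m$ and $\lambda=\beta_m^q$ diverges almost everywhere on some $\rho$.*

The idea is to let one marked cell spoil the predictions on many test cells. Each test cell has its own heavy cells, which force a large extrapolation. The sharp boundary keeps these heavy cells out of the vicinities of the other test cells.

**Proof.** Let $N=\lceil q/2\rceil-1$ for the Gaussian kernel, and $N=\min\{p,\lceil q/2\rceil-1\}$ for the polynomial kernel. Then $N\ge1$ and $q>2N$. Moreover, either $q\le2N+2$, or $\mathcal H_K$ is the space $\mathcal P_N$ of polynomials of degree at most $N$.

*Step 1: a finite least squares problem.* Take $J=s^4$ and $\varepsilon=s^{-3}$. Choose angles $0<\phi_1<\dots<\phi_J<\phi_{J+1}=\pi/2$, and let $e_j=(\cos\phi_j,\sin\phi_j)$. The open set

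$$O_j=\{x:\ |x-e_j|<1,\ \ x\cdot e_i<0\text{ for }j<i\le J\}$$

is nonempty, since it contains a short vector in each direction strictly between $\phi_j-\pi/2$ and $\phi_{j+1}-\pi/2$.

For each point of $O_j$ off the line $\mathbb Re_j$, there is an affine function that vanishes there, equals $1$ at $0$ and equals $s^{2/N}$ at $e_j$. Let $u_j$ be a product of $N$ such functions with distinct zero lines. Then $u_j(0)=1$ and $u_j(e_j)=s^2$. Let $\Sigma_j\subset O_j$ consist of $N+1$ points on each of these lines. An element of $\mathcal P_N$ vanishing on $\Sigma_j$ vanishes on all $N$ lines, so it is a multiple of $u_j$. Thus the values on $\Sigma_j\cup\{0\}$ determine an element of $\mathcal P_N$.

Let $P_j\in\mathcal P_N$ be the unique minimizer of

$$(1-P(0))^2+(j-1)\varepsilon P(0)^2+\varepsilon P(e_j)^2+\Lambda\sum_{x\in\Sigma_j}P(x)^2. \tag{5.3}$$

As $\Lambda\to\infty$, $P_j$ tends to the best multiple of $u_j$, namely $u_j/(1+(j-1)\varepsilon+\varepsilon s^4)$. The value of this limit at $e_j$ is at least $s^2/(1+2s)>s/3$. Fix $\Lambda$ so that $t_j:=P_j(e_j)\ge s/4$ for all $j$.

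For every $j$, add to the alphabet one letter of weight $\Lambda$ for each point of $\Sigma_j$. Let $\eta\in(0,1)$ be a number depending only on $K$, $q$ and these finite configurations, to be fixed in Step 3. Add one *spare* letter, so heavy that $\varpi(s)\le\eta$. Then $w\le\eta$ for every parent.

*Step 2: placing the letters.* At stage $n$, choose $m_J,m_{J-1},\dots,m_1\ge n$ in this order, each sufficiently large, and put $R_j=\beta_{m_j}/2$. We can make $R_J$ and the ratios $R_j/R_{j+1}$ as small as we wish. Since $q>2N$, we can also ensure that, for every parent,

$$R_j\le\eta,\qquad \beta_{m_j}^q\le\eta\,wR_j^{2N}. \tag{5.4}$$

By the law of large numbers, we can further ensure that the following holds with probability at least $1-2^{-n}$. For every $j$ and every cell of level $n$, the number of the first $m_j$ examples in the cell, divided by $m_jw$, is within $\eta$ of the weight of its letter. Their mean output is within $\eta$ of the mean of $y$ on the cell. We work on this event.

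Place the marked letter at $0$, test letter $j$ at $R_je_j$, the letters of $\Sigma_j$ at $R_j\Sigma_j$, and the spare letter at $(3R_J,0)$. Consider the disc of radius $R_j$ about $R_je_j$, which is $\{x:|x|^2<2R_j\,x\cdot e_j\}$. When the ratios are small, the letters lie as follows.

- The test letters $i\le j$ are strictly inside, because $e_i\cdot e_j>0$. So are the points of $R_j\Sigma_j$.
- The points of $R_i\Sigma_i$ with $i<j$ are strictly outside, by the definition of $O_i$.
- The letters of index $i>j$ and the spare letter are strictly outside, because their norms exceed $2R_j$.
- The marked letter is on the boundary.

Move each test letter slightly toward $0$, together with its disc. The marked letter is then strictly inside every disc, and the other relations persist. Now take $\delta_n$ small.

For $x_0$ in the $j$th test child, the vicinity at sample size $m_j$ contains the marked child, the test children $i\le j$ and the children from $\Sigma_j$. It meets no other cell. We may arrange that the map $x\mapsto(x-\bar x)/R_j$ sends these cells within $\eta$ of the corresponding points of (5.3). The marked child and the test children $i<j$ correspond to the point $0$.

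*Step 3: reduction to the polynomial problem.* This is a flat limit argument (compare Ref. 1). Write $m=m_j$ and $R=R_j$. All estimates below are uniform in the parent, the stage and the spare weight, and $o(1)$ refers to $\eta\to0$. Constants may depend on the configurations of Step 1. The function $f_{z,x_0}$ minimizes

$$F(f)=\frac1{mw}\sum_{|x_i-x_0|<R}\big(f(x_i)^2-2y_if(x_i)\big)+\frac\lambda w\|f\|_K^2.$$

Let $Q(P)$ be the weighted sum of $P^2-2\bar yP$ over the letters in the vicinity, placed as in (5.3), where $\bar y=\pm\theta$ is the mean of $y$ on the cell. This is a strictly convex quadratic function on $\mathcal P_N$. Least squares reproduces constants, so its minimizer is $P^*=\theta(1-2P_j)$.

Comparison with $f=0$ gives

$$\frac1{mw}\sum_{|x_i-x_0|<R}(f_{z,x_0}(x_i)-y_i)^2+\frac\lambda w\|f_{z,x_0}\|_K^2\le C. \tag{5.5}$$

By Taylor's theorem, $f_{z,x_0}(\bar x+Rx)=P(x)+o(1)$ on $\{|x|\le3\}$ for some $P\in\mathcal P_N$. Indeed, the remainder vanishes if $\mathcal H_K=\mathcal P_N$. Otherwise $q\le2N+2$, and the remainder is at most $CR^{N+1}\sqrt{w/\lambda}\le C\sqrt\eta$.

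By (5.5), each cell in the vicinity contains an example at which $f_{z,x_0}$ is bounded by a constant. Since the values on $\Sigma_j\cup\{0\}$ determine $P$, its coefficients are bounded for small $\eta$. Consequently $F(f_{z,x_0})\ge Q(P)-o(1)$.

For both kernels, every element of $\mathcal P_N$ is the Taylor polynomial at $\bar x$ of a function in $\mathcal H_K$, with norm bounds uniform in $\bar x\in X$. For the Gaussian kernel, use polynomial multiples of $K_{\bar x}$. So there is $g\in\mathcal H_K$ with $\|g\|_K\le CR^{-N}$ and $g(\bar x+Rx)=P^*(x)+O(R)$ on $\{|x|\le3\}$. By (5.4), $F(g)\le Q(P^*)+o(1)$.

It follows that $Q(P)\le Q(P^*)+o(1)$, and hence $P=P^*+o(1)$. Thus

$$f_{z,x_0}(x_0)=\theta(1-2t_j)+o(1).$$

Fix $\eta$ so small that (5.2) holds, and apply Lemma 5.1. □

For these kernels, take $q>d$ and $m\beta_m^q\ge\log^3m$. Theorems 4.2 and 5.1 then apply to the same distribution and the same parameters. Only the vicinity function differs.

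### 5.3. *Behavior without the regularizer*

**Theorem 5.2.** *Let $d\ge2$, let the vicinity function be soft, and let $K(x,x')=1+x\cdot x'$. Take $\lambda=0$ and $\beta_m=m^{-\alpha}$ with $\alpha>0$. Then there is $\rho$ on which the scheme* (2.3) *diverges almost everywhere, whichever minimizers are chosen.*

Here the extrapolation is forced by very rare cells, each of which is absent from the smaller samples.

**Proof.** Take $J=s^3$ and $\varepsilon=s^{-2}$. Let $(v_0,v_1)$ minimize

$$(1-v_0-v_1)^2+\big(\Lambda+(j-1)\varepsilon\big)v_0^2+\varepsilon(v_0+sv_1)^2, \tag{5.6}$$

and put $t_j=v_0+sv_1$. As $\Lambda\to\infty$, the minimizer tends to $(0,1/2)$. Fix $\Lambda$ so that $t_j\ge s/4$ for all $j$. Add to the alphabet an *anchor* letter and $J$ *rare* letters, with total weight $\Lambda$. This fixes $\varpi(s)$.

At stage $n$, fix an integer $\Gamma>2+2/\alpha$ and let $\nu$ be a large integer. Put

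$$m_j=\nu^{\Gamma^{J+1-j}},\qquad R_j=\beta_{m_j}/m_j,\qquad \xi=R_1/\nu.$$

Give rare letter $j$ probability $\nu/m_j$, and give the anchor the rest of the weight $\Lambda$. Place the anchor at $0$, the marked letter at $(\xi,0)$ and test letter $j$ at $(0,R_j)$. Place rare letter $j$ at

$$\tfrac12r_0\beta_{m_j}\,(-s\xi/R_j,\ 1),$$

with $r_0$ as in (2.2). Take $\delta_n\le\xi/\nu$. All positions tend to $0$ as $\nu\to\infty$.

With probability tending to one as $\nu\to\infty$, the following statements hold for every $j$ and each of the finitely many parents, at sample size $m=m_j$.

- In the marked, anchor and test children, the counts divided by $mw$ and the mean outputs differ by $o(1)$ from the weights and from $\pm\theta$. This follows from Chebyshev's inequality.
- Rare child $j$ contains between $1$ and $\nu^2$ examples, since its expected count is a fixed positive multiple of $\nu$.
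- The rare children $i<j$ are empty, since their expected counts are at most $\nu m^{1-\Gamma}\to0$.

Let $x_0$ lie in the $j$th test child, and write an affine function as

$$f(\bar x+x)=v_0+v_1x^{(1)}/\xi+v_2x^{(2)}/R_j,\qquad v=(v_0,v_1,v_2).$$

It varies by $O(|v|/\nu)$ within each cell.

We have $R_{j+1}=m^{-(\alpha+1)/\Gamma}$ for $j<J$, and $(\alpha+1)/\Gamma<\alpha/2$. So for large $\nu$, the children of index $i>j$ and all other parents are at distance at least $m^{-\alpha/2}$ from $x_0$. Their vicinity weights are at most $Ce^{-m^\alpha}$. There $|f|\le C|v|/\xi$, and $1/\xi$ is a power of $\nu$. Their contribution to the objective is therefore $o(1+|v|^2)$.

On the marked child, the anchor child and the test children $i\le j$, the vicinity weights tend to one. Hence the objective in (2.3), divided by $w$, equals a constant plus

$$Q(v)+H(v)+o(1+|v|^2).$$

Here $H\ge0$ is the contribution of rare child $j$, and

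$$Q(v)=(v_0+v_1+\theta)^2+\big(\Lambda+(j-1)\varepsilon\big)(v_0-\theta)^2+\varepsilon(v_0+v_2-\theta)^2$$

is strictly convex. On rare child $j$ the vicinity weight is at least $1/2$, and

$$f=v_0+\tfrac12r_0m(v_2-sv_1)+O(|v|/\nu). \tag{5.7}$$

For fixed $v$ with $v_2=sv_1$, this gives $H(v)=O(\nu^2/m)\to0$. So the minimizers are bounded, and $H$ is bounded at them. Rare child $j$ is not empty, so (5.7) forces $v_2-sv_1=O(m^{-1/2})$ at every minimizer.

The minimizers therefore converge to the minimizer of $Q$ on the plane $v_2=sv_1$. Under the substitution $f=\theta(1-2\tilde f)$, this constrained problem becomes (5.6). Thus $f_{z,x_0}(x_0)\to\theta(1-2t_j)$, uniformly over the test child. For large $\nu$, (5.2) holds with probability at least $1-2^{-n}$, and Lemma 5.1 completes the proof. □

## 6. Conclusions

Under Assumption A, the approximation error of LRR vanishes almost everywhere for every input distribution and every square integrable regression function. For bounded outputs, the estimate converges almost surely at almost every point, however the width is selected within $I_m$. In dimension at least two this guarantee can be lost by passing to the hard threshold or by removing the regularizer.

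Three questions remain open. The counterexamples use two dimensions, and we do not know whether the hard threshold is universally pointwise consistent on the line. Our proof ties $\lambda$ to $\beta$, so it does not cover independent data-driven choices of the two parameters. Finally, Theorem 4.2 assumes bounded outputs, whereas Theorem 4.1 needs only a second moment.
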